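# Acceleration by Noise: The Worst-Case Complexity of On-Line Stepsize Rules for Nonsmooth Convex Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much the choice of scalar stepsizes can accelerate the projected stochastic quasigradient method on nonsmooth convex problems with bounded quasigradients, in any fixed dimension $n\ge2$. Rules that fix the stepsize before seeing the current quasigradient need about $\varepsilon^{-2}$ iterations in the worst case. So do all rules when subgradients are exact. However, if the noise is small and spread over all directions, a rule that looks at the current quasigradient is faster. At noise level $\sqrt\varepsilon$ it needs about $\varepsilon^{-1}$ iterations. For finite sums with spread subgradients and disclosed indices, the number of iterations is polylogarithmic in $1/\varepsilon$.

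## 1 Introduction

This paper concerns the choice of stepsizes for the problem

$$\min F(x)=Ef(x,\omega),\qquad x\in X\subset R^n, \tag{1.1}$$

where $X$ is convex and compact with diameter at most $D$, and $F$ is convex and possibly nonsmooth. The stochastic quasigradient (SQG) method is

$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s),\qquad \rho_s\ge0. \tag{1.2}$$

Here $\pi_X$ is the projection on $X$, and $\xi^s$ is an unbiased estimate of a subgradient, with $\|\xi^s\|\le G$.

A programmed rule, for example a suitable constant stepsize, brings the mean of the iterates to accuracy $\varepsilon$ in $O(G^2D^2/\varepsilon^2)$ iterations. The classical matching lower bounds require either very high dimension or noise as large as $G$ [4]. For fixed dimension and smaller noise they leave open the question behind Uryasev's chapter [1]: can an on-line rule be essentially faster than a programmed one?

The convergence theorem of [1] admits two kinds of on-line rules. In the first, $\rho_s$ is fixed before $\xi^s$ is observed. In the second, $\rho_s$ may depend on $\xi^s$, provided that $\rho_s/\rho_{s-1}\to1$. We show that this distinction decides the answer.

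Say that a rule has **anticipation** $\kappa\in[0,1)$ if

$$\rho_s=\gamma_s(1+\kappa u_s),\qquad |u_s|\le1, \tag{1.3}$$

where $\gamma_s\ge0$ is chosen before $\xi^s$ is observed and $u_s$ afterwards. Rules of the first kind have $\kappa=0$. Any rule with $|\rho_s/\rho_{s-1}-1|\le\kappa$ has anticipation $\kappa$. By convention, $\kappa=1$ means all nonnegative on-line rules.

Suppose that the projection of $\xi^s$ on every direction has variance at most $\sigma^2$ and mean absolute value at least $\alpha$. Let $n\ge2$, $0\le3\alpha\le\sigma\le G/(5\sqrt n)$, and let $\Lambda=\ln(GD/\varepsilon)$ be sufficiently large. Denote by $N^*$ the number of iterations that the best rule with anticipation $\kappa$ needs, on the worst problem and starting point, to reach accuracy $\varepsilon$ with probability $3/4$. Theorems 1 and 3, together with the constant stepsize bound, give

$$\frac{cH}{\Lambda^2}\le N^*\le Cn\Lambda^2\ln(n\Lambda)\,H,\qquad
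H=\min\left\{\frac{G^2D^2}{\varepsilon^2},\ \frac{G^2}{\kappa^2\alpha^2}+\frac{\sigma^2D^2}{\varepsilon^2}\right\}. \tag{1.4}$$

Throughout, $c$ and $C$ denote positive absolute constants. For fixed $n,G,D$, and up to logarithms, (1.4) has three consequences.

- Rules of the first kind are no better in the worst case than a constant stepsize. With exact subgradients, no rule is better.
- Noise helps rules that look at $\xi^s$. If $\kappa$ is fixed and positive, and $\alpha,\sigma$ are of order $\sqrt\varepsilon$, the complexity falls from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.
- Anticipation of order $G\varepsilon/(\alpha\sigma D)$ already gives the statistical limit, which no algorithm can improve.

For finite sums the gap between the two kinds of rules can be exponential, even for four summands in the plane.

Rules based on products of successive quasigradients go back to [2], [3]. Dependence of $\rho_s$ on $\xi^s$ is usually treated as a source of bias, and it can prevent convergence [7]. Recent work on acceleration by stepsizes concerns smooth functions. It includes programmed rules [8], their optimal stochastic counterparts [9], and on-line rules [10], [11]. For nonsmooth functions in fixed dimension, constant stepsizes are analyzed in [12]. The slowness of subgradient steps in ravines is classical [5], [6], but we know of no published bound in fixed dimension that covers all on-line rules.

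Our rule uses several known tools. It selects targets by the method of centers of gravity [13], [14], and forms its output from an accuracy certificate [15]. Cutting plane methods that may query arbitrary points attain the statistical limit up to logarithms under light-tailed isotropic noise [16]. As in that work, we control the error of a cut only in the direction of a minimizer. Approaching a target along random directions is the idea of the randomized Kaczmarz method [17]. What we add is that a slight modulation of the stepsize in (1.2) produces the cuts, and that its cost is nearly the least possible.

Section 2 describes the rule and Section 3 analyzes it. Section 4 discusses implementation, including finite sums. Section 5 proves the lower bound on two particular problems.

## 2 Algorithm Description

Let $n\ge2$, let $X$ have nonempty interior, and let $F$ be convex in a neighborhood of $X$. Let $x^*$ solve (1.1), and write $F^*=F(x^*)$. Denote by $B_s$ the $\sigma$-field of the history before $\xi^s$ is drawn. We assume that a.s., for all $s$ and all unit vectors $v$,

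$$E(\xi^s\mid B_s)=F_x(x^s)\in\partial F(x^s),\qquad \|\xi^s\|\le G, \tag{2.1}$$

$$\operatorname{Var}(\langle\xi^s,v\rangle\mid B_s)\le\sigma^2, \tag{2.2}$$

$$E(|\langle\xi^s,v\rangle|\mid B_s)\ge\alpha. \tag{2.3}$$

Clearly $\alpha\le G$. Taking $v$ orthogonal to $F_x(x^s)$ shows that $\alpha\le\sigma$. In particular, exact subgradients have $\alpha=0$.

We begin with the idea. The rule of [1], [2] changes the stepsize according to $\langle\xi^s,x^{s-1}-x^s\rangle$. This product tests whether the next step points towards the extrapolated point $2x^s-x^{s-1}$. Replace that point by a target $y\in X$ and put

$$T_s=\langle\xi^s,x^s-y\rangle,\qquad \rho_s=\gamma_s(1+\kappa\operatorname{sign}T_s). \tag{2.4}$$

Then $\rho_sT_s=\gamma_s(T_s+\kappa|T_s|)$. Since the projection is nonexpansive,

$$\|x^{s+1}-y\|^2\le\|x^s-y\|^2-2\gamma_s(T_s+\kappa|T_s|)+4\gamma_s^2G^2. \tag{2.5}$$

By (2.3), the term $\kappa|T_s|$ acts like a penalty $\kappa\alpha\|x-y\|$ added to $F$. Either this penalty draws the iterates to $y$, or the objective holds them away. In both cases the observed quasigradients yield a cutting plane at $y$. The motion is deliberately biased, but the cut is formed with equal weights and does not inherit that bias.

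Let $\alpha>0$, $0<\kappa\le1/2$, $0<\varepsilon\le GD/3$ and $0<\delta<1$. Define

$$\eta=\frac{\kappa\alpha}{32G^2},\qquad Q=\frac{G^2}{\kappa^2\alpha^2}+\frac{\sigma^2D^2}{\varepsilon^2},\qquad k=\lceil1/\kappa\rceil,$$

$$J=\left\lceil\log_2\frac{GD}{\varepsilon}\right\rceil,\qquad K=\left\lceil3n\ln\frac{4GD}{\varepsilon}\right\rceil,\qquad N=\left\lceil256\,Q\ln\frac{2K(J+1)}{\delta}\right\rceil.$$

Every iteration below is an iteration of (1.2) with stepsize (2.4), using the current values of $\gamma$ and $y$.

**Algorithm.** Start at any $x^0\in X$, with $j=1$, $X_1=X$ and $\gamma=\eta D$.

*Step 1. Target.* Let $y=y_j$ be the center of gravity of $X_j$. Set $r=D$.

*Step 2. Block.* Iterate with $\gamma=\eta r$. Before each iteration, test whether both $r>2^{-J}D$ and $\|x^s-y\|\le r/4$ hold. If they do, abandon the block and go to Step 3. Once the block contains $N$ iterations, call it complete and go to Step 4.

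*Step 3. Reduction.* Make $k$ iterations, multiplying $\gamma$ by $2^{-1/k}$ before each. Halve $r$ and return to Step 2.

*Step 4. Cut.* Let $I_j$ be the set of iterations of the complete block. Put

$$A_j(z)=\frac1N\sum_{s\in I_j}\langle\xi^s,x^s-z\rangle,$$

$$X_{j+1}=\{z\in X_j:\ A_j(z)\ge A_j(y_j)\}. \tag{2.6}$$

*Step 5. Restoration.* While $\gamma<\eta D$, multiply $\gamma$ by $2^{1/k}$ and make an iteration. If $j<K$, increase $j$ and return to Step 1.

*Step 6. Output.* Choose weights $\lambda_j\ge0$ with sum 1 that minimize $\max_{z\in X}\sum_j\lambda_jA_j(z)$. Return the weighted mean

$$\bar x=\sum_{j=1}^K\frac{\lambda_j}{N}\sum_{s\in I_j}x^s.$$

The sets $X_j$ serve only to compute the stepsizes. The direction is always $-\xi^s$, and the projection is always on the original set $X$.

## 3 Convergence Analysis

**Theorem 1.** *Let (2.1)–(2.3) hold with $\alpha>0$, and choose the parameters as in Section 2. The algorithm makes at most*

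$$Cn\Lambda^2\ln\frac{n\Lambda}{\delta}\left(\frac{G^2}{\kappa^2\alpha^2}+\frac{\sigma^2D^2}{\varepsilon^2}\right) \tag{3.1}$$

*iterations. Its stepsizes are positive, have anticipation $\kappa$, and satisfy $|\ln(\rho_{s+1}/\rho_s)|\le3\kappa$. With probability at least $1-\delta$,*

$$F(\bar x)\le\sum_{j=1}^K\frac{\lambda_j}{N}\sum_{s\in I_j}F(x^s)\le F^*+\varepsilon. \tag{3.2}$$

In particular, the best iterate also has accuracy $\varepsilon$. We need the following form of the certificate argument of [15].

**Lemma 1.** *Let $X_1=X$, let $y_j$ be the center of gravity of $X_j$, and define $X_{j+1}$ by (2.6). Suppose that $A_1,\dots,A_K$ are affine and $G$-Lipschitz, with $A_j(y_j)\le\varepsilon/4$. Then some convex combination of the $A_j$ is at most $\varepsilon/2$ throughout $X$.*

*Proof.* By the minimax theorem, it is enough to exclude a point $z\in X$ with $A_j(z)>\varepsilon/2$ for all $j$. Suppose that such a point exists. Then no $A_j$ is constant.

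Put $t=\varepsilon/(4GD)$. On $z+t(X-z)$ every $A_j$ exceeds $\varepsilon/4$, so this set lies in $X_{K+1}$. By Grünbaum's theorem [14], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $t^n\le(1-1/e)^K$, contrary to the choice of $K$. ∎

*Proof of Theorem 1.*

1\. For each $j$ there are at most $J+1$ blocks and at most $2Jk$ other iterations. Since $2k\le N$, the total is at most $2K(J+1)N$, which gives (3.1). The value $\gamma_s$ is $B_s$-measurable, and for $\kappa\le1/2$

$$\left|\ln\frac{\rho_{s+1}}{\rho_s}\right|\le\frac{\ln2}{k}+\ln\frac{1+\kappa}{1-\kappa}\le3\kappa.$$

2\. Every block begins within distance $r$ of its target. This is clear for $r=D$. A reduction begins within distance $r/4$ and moves the point by at most $2k\eta rG\le r/8$. It therefore ends within distance $r/2$, which is the next value of $r$.

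3\. We next control the noise. Freedman's inequality [18] states that a sum $S$ of martingale differences, bounded in absolute value by $B$ and with total conditional variance at most $V$, satisfies

$$P(S\ge a)\le\exp\left(-\frac{a^2}{2V+2Ba}\right),\qquad a>0.$$

Let $v_s$ be the unit vector along $x^s-y$, chosen arbitrarily if $x^s=y$. Fix $j$ and $r$. Over the corresponding block, whether complete or abandoned, form the sums

$$S_1=\sum_s\big[E(|\langle\xi^s,v_s\rangle|\mid B_s)-|\langle\xi^s,v_s\rangle|\big],\qquad
S_2=\sum_s\langle F_x(x^s)-\xi^s,x^s-x^*\rangle.$$

Both sums are zero if the block does not occur. The event that iteration $s$ belongs to the block lies in $B_s$, so these are martingale sums with at most $N$ nonzero terms. For $S_1$ take $B=G$ and $V=NG^2$. For $S_2$ take $B=2GD$ and $V=N\sigma^2D^2$. This gives

$$P(S_1\ge N\alpha/2)\le\exp\left(-\frac{N\alpha^2}{12G^2}\right),$$

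$$P(S_2\ge N\varepsilon/2)\le\exp\left(-\frac{N}{8\sigma^2D^2/\varepsilon^2+8GD/\varepsilon}\right).$$

We have $Q\ge4G^2/\alpha^2$ and $Q\ge2GD\sigma/(\kappa\alpha\varepsilon)\ge4GD/\varepsilon$. Thus both probabilities are at most $e^{-N/(10Q)}$. With probability at least $1-\delta$, all blocks therefore satisfy

$$S_1<N\alpha/2,\qquad S_2<N\varepsilon/2. \tag{3.3}$$

Assume (3.3) from now on.

4\. Sum (2.5) over a complete block. Using part 2 and $N\ge256G^2/(\kappa\alpha)^2$, we get

$$A_j(y_j)+\frac\kappa N\sum_{s\in I_j}|T_s|\le\frac{r}{2\eta N}+2\eta rG^2\le\frac{\kappa\alpha r}{8}. \tag{3.4}$$

If $r=2^{-J}D$, then $r\le\varepsilon/G$, and (3.4) gives $A_j(y_j)\le\varepsilon/4$. Otherwise $\|x^s-y_j\|>r/4$ throughout the block. By (2.3) and (3.3),

$$\frac\kappa N\sum_{s\in I_j}|T_s|\ge\frac{\kappa r}{4N}\sum_{s\in I_j}|\langle\xi^s,v_s\rangle|\ge\frac{\kappa\alpha r}{8},$$

and so $A_j(y_j)\le0$. Thus Lemma 1 applies.

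5\. By convexity and (3.3),

$$\frac1N\sum_{s\in I_j}\big(F(x^s)-F^*\big)\le\frac1N\sum_{s\in I_j}\langle F_x(x^s),x^s-x^*\rangle\le A_j(x^*)+\frac\varepsilon2.$$

Multiply by $\lambda_j$ and sum. Lemma 1 gives the second inequality in (3.2). The first is Jensen's inequality. ∎

The rule can be continued indefinitely within the stepsize conditions of [1]. The constant $G$ then disappears from the asymptotic rate.

**Corollary 1.** *Under (2.1)–(2.3) with $\alpha>0$, there is a rule with $\rho_s\to0$, $\sum_s\rho_s=\infty$ and $\rho_{s+1}/\rho_s\to1$ for which suitable weighted means $\bar x^s$ of $x^0,\dots,x^s$ satisfy, a.s. for all large $s$,*

$$F(\bar x^s)-F^*\le C\sigma D\sqrt{\frac{n\ln^3s}{s}}.$$

*Proof.* Run the algorithm successively with

$$\varepsilon_i=2^{-i}GD,\qquad \delta_i=2^{-i},\qquad \kappa_i=\frac{G\varepsilon_i}{\alpha\sigma D},$$

starting at the first $i\ge2$ with $\kappa_i\le1/2$. Between runs, halve $\gamma$ gradually as in Step 3. Then $\rho_s\to0$ and $\rho_{s+1}/\rho_s\to1$. The stepsizes in each complete block sum to at least $N\eta2^{-J}D/2\ge2\sigma D/G^2$, so their total diverges.

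Let $\bar x^s$ be the latest output. By the Borel–Cantelli lemma, a.s. all but finitely many runs succeed. Here $Q_i=2\sigma^2D^2/\varepsilon_i^2$ grows like $4^i$. If $i$ is large and $s$ lies between the ends of runs $i$ and $i+1$, then $Q_i\le s\le Cni^3Q_i$. Hence $i\le\ln s$, and $\varepsilon_i$ has the stated bound. ∎

## 4 Implementation Strategies

The rule requires valid bounds $G,D,\sigma,\alpha$. An iteration adds $O(n)$ operations to (1.2), and only $K$ targets have to be computed.

Centers of gravity are expensive. When $X$ is a ball, they can be replaced by the centers of the ellipsoid method [4], [5]. Centers outside $X$ are cut off without any SQG iteration. The volume argument of Lemma 1 then holds with $O(n^2\Lambda)$ cuts, which adds a factor $n$ to (3.1). Of course, a method free to move anywhere would jump directly to its target. Our results concern what can be achieved through the stepsize alone.

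**Batches.** Small noise that is spread over all directions arises naturally from averaging. Let $\xi^s$ be the mean of $M$ independent, identically distributed quasigradients. Suppose that each has norm at most $G$ and variance at least $\sigma_0^2>0$ in every direction, and that $M\ge4G^2/\sigma_0^2$. Then (2.2) holds with $\sigma=G/\sqrt M$.

The centered projection $S=\langle\xi^s-F_x(x^s),v\rangle$ satisfies, conditionally on $B_s$,

$$ES^4\le3(ES^2)^2+4G^2M^{-2}ES^2\le4(ES^2)^2.$$

Hölder's inequality gives

$$(E|S|)^2\ge(ES^2)^3/ES^4. \tag{4.1}$$

Since $E|a+S|\ge E|S|/2$ for every constant $a$, condition (2.3) holds with $\alpha=\sigma_0/(4\sqrt M)$.

Fix $n,G,D,\sigma_0,\kappa$. Up to logarithms, Theorem 1 then gives $O(M+1/(M\varepsilon^2))$ iterations. Batching thus reduces the iteration bound proportionally until $M$ is of order $1/\varepsilon$, although $F$ is nonsmooth.

**Finite sums.** If $\omega$ takes finitely many values and is disclosed, the statistical term disappears. The spread of the quasigradients remains available.

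**Theorem 2.** *Let $F=m^{-1}\sum_{i=1}^mf_i$, with convex $f_i$ and fixed subgradient selections $g_i$. Suppose that, for all $x\in X$ and all unit vectors $v$,*

$$\|g_i(x)\|\le G,\qquad \frac1m\sum_{i=1}^m|\langle g_i(x),v\rangle|\ge\alpha>0.$$

*Let $\xi^s=g_{i_s}(x^s)$, where the indices $i_s$ are independent, uniform, and disclosed together with $\xi^s$. For $\varepsilon\le GD/3$ there is a nonnegative on-line rule that a.s. returns a weighted mean of the iterates with error at most $\varepsilon$. Its expected number of iterations is at most*

$$Cnm\ln(2m)\,(G/\alpha)^2\Lambda^2.$$

*Proof.* Choose the targets as in Lemma 1. At the current point $x$, take zero steps until every index has appeared. This reveals $g=m^{-1}\sum_ig_i(x)$.

If $\langle g,x-y_j\rangle\le\varepsilon/4$, put $z_j=x$ and $A_j(z)=\langle g,x-z\rangle$, and pass to the next target.

Otherwise $d=\|x-y_j\|>\varepsilon/(4G)$. The numbers $\langle g_i(x),x-y_j\rangle$ have positive mean and mean absolute value at least $\alpha d$. Hence one of them is at least $\alpha d/2$. Wait for its index to appear again, and then use $\rho=\alpha d/(2G^2)$. The new squared distance to $y_j$ is at most

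$$d^2-\rho\alpha d+\rho^2G^2=d^2\left(1-\frac{\alpha^2}{4G^2}\right).$$

Repeat the procedure at the new point.

There are at most $1+8(G/\alpha)^2\ln(4GD/\varepsilon)$ moves per target. Each pass takes at most $m(2+\ln m)$ iterations in expectation. This proves the iteration bound. Finally, the weights of Lemma 1 give

$$F\Big(\sum_j\lambda_jz_j\Big)-F^*\le\sum_j\lambda_jA_j(x^*)\le\varepsilon/2.\qquad∎$$

## 5 Lower Bounds on Two Particular Problems

In this section the rule may be randomized and may use unlimited memory and computation. Its output may be any point of $X$ computed from the observations. The last iterate and all Cesàro means are therefore covered.

**Theorem 3.** *Let $n\ge2$, $0\le\kappa\le1$, $0<\varepsilon\le cGD$ and*

$$0\le3\alpha\le\sigma\le G/(5\sqrt n).$$

*Let $X$ be a ball of diameter $D$, and let $x^0$ be its center. Suppose that a rule with anticipation $\kappa$, after $N\ge1$ iterations, has error at most $\varepsilon$ with probability at least $3/4$ on every problem satisfying (2.1)–(2.3). Then*

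$$N\ge\frac{c}{\Lambda^2}\min\left\{\frac{G^2D^2}{\varepsilon^2},\frac{G^2}{\kappa^2\alpha^2}\right\}+\frac{cn\sigma^2D^2}{\varepsilon^2}. \tag{5.1}$$

By scaling we take $X$ to be the unit ball, with $D=2$ and $G=5$. Then $\sqrt n\,\sigma\le1$ and $\Lambda=\ln(10/\varepsilon)$.

**Problem 1. A ravine that repels long steps.** Put

$$\theta=5\varepsilon,\qquad p=1/\Lambda,\qquad \mu=p/30.$$

For sufficiently small $\varepsilon$ we have $p\le1/2$ and $\theta\le\mu/250$. Define

$$F_0(x)=|x_1|+\frac{|x_1|^{1+p}}{(2-x_2)^p}-\theta x_2,\qquad F_1(x)=F_0(x)+2\theta\,(x_2-\tfrac12)_+ .$$

The middle term of $F_0$ is a perspective of the convex function $|t|^{1+p}$. Both functions are therefore convex for $x_2<2$. Their minima on $X$ are $-\theta$ and $-\theta/2$, and

$$F_0(x)-F_0^*\ge\theta(1-x_2),\qquad F_1(x)-F_1^*\ge\theta|x_2-\tfrac12|. \tag{5.2}$$

The two errors sum to at least $\theta/2>2\varepsilon$, so no point has accuracy $\varepsilon$ for both functions.

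Write $q=|x_1|/(2-x_2)$. On $X$ we have $|x_1|/3\le q\le1$. A subgradient $g$ of $F_0$ is given by

$$g_1=\pm\big(1+(1+p)q^p\big),\qquad g_2=pq^{1+p}-\theta,$$

with its other coordinates zero. The sign is that of $x_1$, and is positive at $x_1=0$. For $F_1$, add $2\theta$ to $g_2$ when $x_2\ge1/2$. Thus the two functions can be told apart only by reaching $x_2\ge1/2$.

On $X$ we have

$$1\le|g_1|\le3,\qquad \mu x_1g_1-g_2\le2\theta. \tag{5.3}$$

Indeed, $\mu x_1g_1\le0.3pq$. If $q\ge\theta$, then $q^p\ge1/e$, so $0.3pq\le pq^{1+p}$. If $q<\theta$, then $0.3pq\le\theta$.

Let $\xi^s=g(x^s)+w^s$, where the $w^s$ are independent and uniform on $\{-h,h\}^n$.

**Lemma 2.** *Let $0\le h\le\mu/250$ and $\tau=\theta+\kappa h$, and suppose that*

$$N\le\frac{\mu}{1200\,\tau^2}.$$

*For every rule with anticipation $\kappa$, the run on $F_0$ satisfies $x_2^s<1/2$ for all $s\le N$ with probability at least $1-\theta$. Consequently, on one of $F_0,F_1$ the error exceeds $\varepsilon$ with probability greater than $1/4$. This remains true if $w^s$ and the function value are disclosed together with $\xi^s$.*

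*Proof.*

1\. Define

$$\Psi(x)=x_2-\psi(x_1),\qquad 
\psi(t)=\begin{cases}\mu(t^2/2+2),&|t|\le2,\\ 2\mu|t|,&|t|\ge2.\end{cases}$$

The function $\psi$ is convex, and $\psi(t)/t$ is nonincreasing for $t>0$. Hence $\Psi(\lambda x)\le\lambda\Psi(x)$ for $0<\lambda\le1$. Projection on the ball therefore does not increase the positive part $\Psi_+$.

2\. For $|x_1|\le1$ and all $t$,

$$\psi(x_1-t)\ge\psi(x_1)-\mu x_1t+\frac\mu2\min(t^2,|t|).$$

This is an equality for $|t|\le1$, and convexity extends it to larger $|t|$. Since $|\xi_1^s|\ge1/2$, it follows from (5.3) that

$$\Psi(x^s-\rho_s\xi^s)-\Psi(x^s)\le\Delta_s:=\rho_s(2\theta+\zeta_s)-\frac\mu8\min(\rho_s^2,\rho_s).$$

Here $\zeta_s=\mu x_1^sw_1^s-w_2^s$ has conditional mean zero, and $|\zeta_s|\le2h$.

By part 1, $\Psi_+(x^{s+1})\le(\Psi_+(x^s)+\Delta_s)_+$. Since $\Psi_+(x^0)=0$, induction gives

$$\Psi_+(x^s)\le\max_{0\le i\le s}\sum_{i\le l<s}\Delta_l. \tag{5.4}$$

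3\. Suppose that $\kappa>1/2$. If $\rho_s\ge1$, then $\Delta_s\le0$. Otherwise

$$\Delta_s\le4\tau\rho_s-\mu\rho_s^2/8\le32\tau^2/\mu.$$

Thus (5.4) is at most $1/4$ for $s\le N$, whatever nonnegative stepsizes are used.

4\. Suppose that $\kappa\le1/2$. By (1.3), $\gamma_s/2\le\rho_s\le3\gamma_s/2$ and

$$\Delta_s\le\gamma_s\zeta_s+3\tau\gamma_s-\frac{\mu}{32}\min(\gamma_s^2,\gamma_s).$$

If $\gamma_s>1$, the right side is nonpositive, because $2h+3\tau\le\mu/32$. Put $Z_s=0$ in that case, and $Z_s=\gamma_s\zeta_s-\mu\gamma_s^2/64$ otherwise. In both cases

$$\Delta_s\le Z_s+144\tau^2/\mu.$$

Hoeffding's lemma gives $E(e^{tZ_s}\mid B_s)\le1$ whenever $t\ge0$ and $128th^2\le\mu$. The value $t=40\Lambda$ satisfies this condition. By Markov's inequality, for each $i<s$,

$$P\Big(\sum_{i\le l<s}Z_l\ge\frac18\Big)\le e^{-5\Lambda}\le\theta^5.$$

There are at most $N^2\le\theta^{-4}$ such pairs with $s\le N$. Hence, with probability at least $1-\theta$, the right side of (5.4) is at most $1/8+144N\tau^2/\mu\le1/4$ for all $s\le N$.

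5\. Whenever $\Psi_+(x^s)\le1/4$, we have $x_2^s\le1/4+5\mu/2<1/2$. This proves the first assertion.

Now run the rule on $F_0$ and $F_1$ with the same noise and the same internal randomization. On the event just obtained, the observations and the outputs coincide. By (5.2), the two failure probabilities sum to at least $1-\theta>1/2$. ∎

**Problem 2. A linear objective.** This is the standard statistical construction [4], [19]. We check that it also satisfies (2.3).

Put $\nu=20\varepsilon/\sqrt n$. For $e\in\{-1,1\}^n$ let $F_e(x)=\nu\langle e,x\rangle$. Suppose that

$$1\le N\le\frac{\sigma^2}{100\nu^2}=\frac{n\sigma^2}{40000\,\varepsilon^2}. \tag{5.5}$$

Then $\nu\le\sigma/10$. Let the coordinates of $\xi^s$ be independent, with values $\pm\sigma$ and means $\nu e_i$. Conditions (2.1) and (2.2) hold.

Take two independent copies $\xi,\xi'$ and put $S=\langle\xi-\xi',v\rangle$. The coordinates of $\xi-\xi'$ are symmetric, have variance at least $1.98\sigma^2$, and have fourth moment at most three times their squared variance. Hence $ES^4\le3(ES^2)^2$. By (4.1),

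$$E|\langle\xi,v\rangle|\ge\tfrac12E|S|\ge0.4\sigma\ge\alpha.$$

For an output $x\in X$, let $W$ be the number of indices with $e_ix_i\ge0$. Then

$$F_e(x)-F_e^*\ge\frac{\nu\sqrt n}{2}\left\|x+\frac e{\sqrt n}\right\|^2\ge\frac{10\varepsilon W}{n}.$$

The law of the observations does not depend on the iterates. For two sign vectors differing in one coordinate, the Kullback–Leibler divergence between these laws is at most $3N\nu^2/\sigma^2\le0.03$. By Pinsker's inequality, their total variation distance is less than $1/5$.

For uniformly random $e$, each index therefore contributes to $W$ with probability at least $0.4$. Since $W\le n$, we get $P(W>n/10)\ge1/3$. Thus, under (5.5), every algorithm fails on some $F_e$ with probability at least $1/3$.

*Proof of Theorem 3.* Problem 2 shows that $N>n\sigma^2/(40000\varepsilon^2)$.

If $2\alpha>\mu/250$, then $\sigma\ge3\alpha\ge c/\Lambda$. The preceding bound then also gives $N\ge c/(\Lambda^2\varepsilon^2)$.

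Otherwise use Problem 1 with $h=2\alpha$. We have $\|\xi^s\|\le\sqrt{10}+1<5$ and $h\le\sigma$. Symmetry of the noise and (4.1) give

$$E|\langle g+w,v\rangle|\ge E|\langle w,v\rangle|\ge h/\sqrt3\ge\alpha.$$

So (2.1)–(2.3) hold, and Lemma 2 yields

$$N>\frac{\mu}{1200(5\varepsilon+2\kappa\alpha)^2}\ge\frac c\Lambda\min\left\{\frac1{\varepsilon^2},\frac1{\kappa^2\alpha^2}\right\}.$$

In each case, averaging the two lower bounds and undoing the scaling proves (5.1). ∎

**Corollary 2.** *For every sufficiently small $\varepsilon$ there are two problems on the unit disc, each an average of four convex functions with subgradients bounded by 5, with the following properties. The starting point is the origin, and sampled indices are disclosed.*

1. *A rule that looks at the current quasigradient solves both to accuracy $\varepsilon$ in $O(\ln^4(1/\varepsilon))$ expected iterations.*
2. *Every rule with $\kappa=0$ needs at least $c/(\varepsilon^2\ln(1/\varepsilon))$ iterations to solve each of them with probability $3/4$.*
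3. *If the sampled quasigradients are replaced by their exact means, this lower bound holds for every nonnegative on-line rule.*

*Proof.* In Problem 1 take $n=2$ and $h=\mu/250$. The summands are $F_i(x)+\langle w,x\rangle$ with $w\in\{-h,h\}^2$. Theorem 2 applies with $m=4$ and $\alpha=h/2$, which is of order $1/\Lambda$. This proves the first statement. The second is Lemma 2 with $\kappa=0$, and the third is Lemma 2 with $h=0$. ∎

When $\varepsilon\le\kappa\alpha\sigma D/G$, the bounds (3.1) and (5.1) agree up to logarithms in their dependence on $n$ as well. Problem 2 applies to all algorithms, so in this range the SQG method with rule (2.4) is nearly optimal among all methods that use the same observations. For larger $\varepsilon$ the bounds may differ by a factor $n$. We have not determined that dependence, or the exact powers of the logarithms.
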